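# On the Limits of Discretized Gradient Learning in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based learning in a Bayesian auction searches for a solution of a variational inequality (VI). For the symmetric first-price auction, uniqueness of this solution suggests that an algorithm which converges has found the Bayes–Nash equilibrium. We show that this guarantee can be lost with piecewise linear bid functions, even on arbitrarily fine meshes. We assume independent private values with a density $f$ that has bounded variation and is bounded away from zero, and a small positive lower bound on the slopes of bid functions. On equidistant meshes, the rest points of gradient learning converge to the equilibrium if and only if the Fourier coefficients of the measure $df$ tend to zero. Otherwise, for instance if $f$ has one jump, there are infinitely many meshes on which *every* rest point is at least a fixed distance from equilibrium. If the cell lengths alternate in the ratio $2:1$, this happens for every absolutely continuous density except the uniform one. For $C^1$ densities and general meshes, we determine all admissible uniform limits of rest points. They form a convex set that reaches from the equilibrium to almost truthful bidding. For the uniform prior, we construct meshes on which rest points far from equilibrium are locally attracting.

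## 1 Introduction

The Bayes–Nash equilibrium (BNE) of the symmetric first-price auction is known in closed form (Vickrey 1961, Krishna 2009). Most other auction models have to be solved numerically, and gradient-based learning has become a common way to do so. The first-price auction is the natural test for such methods. At the least, one would like their output to approach the BNE as the bid function is given more parameters.

### 1.1 Learning and variational inequalities

Bichler et al. (2023) write the equilibrium problem as a VI over bid functions with slope at least $\delta>0$. For the first-price auction, they show that the VI is not monotone and violates the Minty condition. They also show, for positive Lipschitz densities, that the BNE is its only interior solution. From this they obtain an ex-post guarantee: a gradient method that converges in this function class has reached the BNE. In their experiment with two linear pieces and a uniform prior, the Minty violations do no harm.

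An implemented algorithm, however, solves a finite-dimensional VI, and its output solves the original VI only approximately. We ask how much of the guarantee remains.

### 1.2 Oscillating slopes

With two bidders and a uniform prior, the marginal utility of raising the bid of type $x$ is $(x-\beta)/\beta'-x$. If the slope alternates rapidly, the average of $1/\beta'$ exceeds the reciprocal of the average slope. Types on the flat pieces then gain enough from higher bids to offset the wish of the other types to bid less. The gradient can therefore vanish on average although all bids are too high. We show that the usual piecewise linear parametrization admits such oscillations, and that it often forces them.

### 1.3 Contributions

Our results concern symmetric learning with any number $n\ge2$ of bidders. They assume a density $f$ of bounded variation with $\inf f>0$, and a sufficiently small $\delta$.

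First, we characterize the priors for which equidistant meshes are consistent (Proposition 5.1). If the Fourier coefficients of $df$ tend to zero, all rest points converge uniformly to the BNE. If not, then on infinitely many meshes no rest point is close to the BNE, and every rest point admits a deviation with a fixed gain. Section 6 gives an explicit lower bound for a density with two levels.

Second, smoothness of the prior does not help if the cell lengths alternate in the ratio $2:1$. For every absolutely continuous, non-uniform density, all rest points on all fine meshes of this kind stay away from equilibrium (Proposition 5.2).

Third, for $f\in C^1$ we find the exact replacement of the ex-post guarantee (Proposition 5.3). Two linear inequalities describe the admissible strategies that are uniform limits of rest points on fine meshes. The same inequalities describe the admissible uniform limits of strategies whose VI residual tends to zero.

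Finally, for the uniform prior we construct arbitrarily fine meshes on which the gradient flow has attracting rest points far from the BNE (Proposition 5.4).

## 2 Related Literature

The closest work is that of Bichler et al. (2023), whose model, derivative formulas and slope parametrization we use. The strongest *convergence result* for this setting that we know is due to Bichler, Hierhager and Höhener (2026). They prove that type-by-type gradient play, understood in the viscosity sense, converges globally to the BNE, and they give a convergent order-preserving grid scheme. They point out that parametrizations which couple types need a separate argument. Our results show that the conclusion is false in general for piecewise linear bid functions, even with smooth priors.

For *piecewise linear strategies*, Höhener and Bichler (2026) compute numerical Lyapunov certificates in Bertrand games that include the first-price auction. They treat a few segments and priors with an affine equilibrium. Their Remark 3.5 cautions that refinement may create further rest points, and that convergence on each mesh need not give convergence in function space. We prove that additional rest points do occur on suitable meshes, and we determine when refinement of equidistant meshes recovers the BNE.

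A different line of work *discretizes values and bids*. Ahunbay and Bichler (2024) and Bürgermeister et al. (2026) study the correlated outcomes of learning in first-price auctions, and Rasooly and Gavidia-Calderon (2020) show that discreteness can destroy pure symmetric equilibria. Here the auction is unchanged and all expectations are exact. Only the bid functions are restricted.

Several ideas come from *analysis*. Approximation theory for VIs usually rests on monotonicity (Glowinski et al. 1981). Galerkin methods for linear first-order equations can lose an order of accuracy (Dupont 1973). In our nonlinear problem, convergence itself is lost. Sawtooth constructions are classical (Young 1969, Dacorogna and Marcellini 1999), as is the use of strict convexity to pass from weak to strong convergence (Visintin 1984). Measures with vanishing Fourier coefficients are surveyed by Lyons (1995), and Lemma 5.3 is a variant of standard facts about them.

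## 3 Preliminaries

### 3.1 Symmetric and independent private values

There are $n\ge2$ risk-neutral bidders with independent values in $[0,1]$, drawn from a distribution $F$ with density $f$. Throughout, $f$ has bounded variation and $\inf f>0$. We take $f$ right-continuous, and continuous at $1$, so that $df$ is a signed measure on $(0,1)$. Set
$$G=F^{n-1},\qquad g=G',\qquad A=gf,\qquad B=Gf,\qquad q=\frac Gg=\frac{F}{(n-1)f}.$$
The admissible strategies are
$$\mathcal B_\delta=\{\beta\in W^{1,1}(0,1):\ \beta(0)=0,\ \beta'\ge\delta\text{ a.e.},\ \beta(1)\le1\}.$$
For a strategy $\beta$, we always write $r=x-\beta$ and $u=1/\beta'$.

Let $U(\gamma,\beta)$ be the ex-ante utility of playing $\gamma$ when all opponents play $\beta$. Its derivative in $\gamma$ at $\gamma=\beta$ is (Bichler et al. 2023, equations (8) and (12))
$$DU(\beta)[d]=\int_0^1\varphi\, d\;dx,\qquad \varphi=\begin{cases}Aru&\text{(second price)},\\ A(ru-q)&\text{(first price)}.\end{cases}$$

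The symmetric BNE of the first-price auction is $\beta^*(x)=G(x)^{-1}\int_0^xt\,dG(t)$. Write $r^*=x-\beta^*$. The equilibrium slope
$$s^*=r^*/q=(n-1)fF^{-n}\int_0^xF^{n-1}$$
is bounded above, and it is bounded below by $\delta_*:=\frac{(n-1)\inf f}{n\sup f}$. We always assume $0<\delta<\delta_*$. Every strategy satisfies
$$\big(G(\beta-\beta^*)\big)'=G\,(\beta'-r/q).\tag{1}$$

**Problem 1 (VI).** Find $\beta\in\mathcal B_\delta$ with $\operatorname{Gap}(\beta):=\sup_{\gamma\in\mathcal B_\delta}DU(\beta)[\gamma-\beta]=0$.

The gap is a first-order residual. The economic error is the *utility loss* $L(\beta)=\sup_\gamma U(\gamma,\beta)-U(\beta,\beta)$, where $\gamma$ ranges over all measurable bid functions.

### 3.2 Piecewise linear bid functions

A mesh $0=x_0<\dots<x_m=1$ has cells $I_j=(x_{j-1},x_j)$ of length $h_j$, and width $h=\max_jh_j$. Let $\mathcal B_\delta^h$ be the set of admissible strategies that are affine on each cell. They are parametrized by their slopes $s_1,\dots,s_m$.

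**Problem 2 (Discrete VI).** Find $\beta\in\mathcal B^h_\delta$ with $DU(\beta)[\gamma-\beta]\le0$ for all $\gamma\in\mathcal B^h_\delta$.

We call the solutions *rest points*. They exist, since a VI with a continuous operator on a nonempty compact convex subset of $\mathbb R^m$ has a solution (Kinderlehrer and Stampacchia 2000). They are exactly the fixed points of projected gradient ascent, for any inner product on the parameters. They are also the stationary points of the *gradient flow*
$$\dot s_j=DU(\beta)[e_j],\qquad e_j(x)=|I_j\cap[0,x]|,\tag{2}$$
where the velocity is projected onto the tangent cone of the feasible set.

Below, $c$ and $C$ denote positive constants that may depend on $f$, $n$, $\delta$ and other fixed data, but not on the mesh.

## 4 Second-price sealed-bid auction

The second-price auction serves as a benchmark. The test function that Bichler et al. (2023) use for uniqueness also shows that the guarantee is robust.

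**Lemma 4.1.** *In the second-price auction, truthful bidding is the only rest point on every mesh. Moreover, $\big(\int_0^1\sqrt A\,|x-\beta|\,dx\big)^2\le\operatorname{Gap}(\beta)$ for all $\beta\in\mathcal B_\delta$.*

*Proof.* By the Cauchy–Schwarz inequality and $\int\beta'\le1$,
$$DU(\beta)[\mathrm{Id}-\beta]=\int Ar^2u\ge\Big(\int\sqrt A\,|r|\Big)^2 .$$
The identity belongs to every $\mathcal B_\delta^h$, and $DU(\mathrm{Id})=0$. ∎

## 5 First-price sealed-bid auction

From now on we consider the first-price auction. The following lemma turns lower bounds on the distance to $\beta^*$ into lower bounds on the utility loss.

**Lemma 5.1.** *If $\beta_i\in\mathcal B_\delta$ and $L(\beta_i)\to0$, then $\beta_i\to\beta^*$ in $L^1$.*

*Proof.* By Helly's theorem, it suffices to identify each pointwise limit $\beta$ of a subsequence. Such a limit is strictly increasing, so its bids have no atoms. Hence $U(\gamma,\beta_i)\to U(\gamma,\beta)$ for every $\gamma$. Also $U(\beta_i,\beta_i)=\int(x-\beta_i)G\,dF\to U(\beta,\beta)$. Thus $\beta$ is a strictly increasing symmetric BNE. The envelope formula gives $(x-\beta)G=\int_0^xG$ a.e., that is, $\beta=\beta^*$ a.e. ∎

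### 5.1 Optimality conditions

Call a cell *flat* if $s_j=\delta$, and *free* otherwise. For $\lambda\ge0$, let $\Psi(x)=\int_x^1\varphi-\lambda$. Write $\Psi_j=\Psi(x_j)$, and let $\bar\Psi_j$ be the mean of $\Psi$ on $I_j$. Since $DU(\beta)[e_j]=h_j(\bar\Psi_j+\lambda)$, a strategy in $\mathcal B_\delta^h$ is a rest point if and only if, for some $\lambda\ge0$ with $\lambda(1-\beta(1))=0$,
$$\bar\Psi_j\le0\ \text{ on flat cells},\qquad\bar\Psi_j=0\ \text{ on free cells}.\tag{3}$$
Integration by parts gives
$$\bar\Psi_j=\Psi_j+\frac1{h_j}\int_{I_j}(x-x_{j-1})\varphi\,dx,\tag{4}$$
$$2\bar\Psi_j=\Psi_{j-1}+\Psi_j+\frac1{h_j}\int_{I_j}(x-x_{j-1})(x_j-x)\,d\varphi.\tag{5}$$
Up to the last term, the nodal values of $\Psi$ thus alternate in sign along free cells. To measure this oscillation, define
$$y_j=\frac{(-1)^j\Psi_j}{h},\qquad K(x)=(-1)^{j-1}\frac{(x-x_{j-1})(x_j-x)}{h\,h_j}\quad(x\in I_j).$$
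We also use the measures
$$\mu=dx+|df|,\qquad\nu_\beta=\Big(\frac Br-\frac{nA}{n-1}\Big)dx+G\,df,$$
and write $\mu_j=\mu(I_j)$.

**Lemma 5.2.** *Let $\beta$ be a rest point on a mesh with $h_j\ge h/2$ for all $j$.*

*(a) If $I_j$ is flat, then $\inf_{I_j}\varphi\le4|y_j|$.*

*(b) If $I_j$ is free, then $y_j-y_{j-1}=\int_{I_j}K\,d\varphi$, and*
$$|y_j|\le\frac1h\int_{I_j}|\varphi|,\qquad|y_j-y_{j-1}|\le C\mu_j,\qquad\sup_{I_j}|\varphi|\le C(|y_j|+\mu_j).$$

*(c) If $I_j$ is free, $f$ is continuous on $I_j$, and $x,r\ge b>0$ on $I_j$, then*
$$\Big|y_j-y_{j-1}-\int_{I_j}K\,d\nu_\beta\Big|\le C_b\,\mu_j(|y_j|+\mu_j).$$

*Proof.* Part (a) and the first bound in (b) follow from (3) and (4). The identity in (b) is (5).

Inside a cell, $d\varphi=A(u-1)\,dx+ru\,dA-dB$, so $|d\varphi|\le C\mu$. This gives the second bound. The third follows because the mean of $\varphi$ on $I_j$ is $(\Psi_{j-1}-\Psi_j)/h_j$.

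For (c), insert $dB=A\,dx+G\,df$, $\ dA=A\big((n-2)\frac fF\,dx+\frac2f\,df\big)$ and $Aru=\varphi+B$. This gives
$$d\varphi=d\nu_\beta+\varphi\Big[\Big(\frac1r+(n-2)\frac fF\Big)dx+\frac2f\,df\Big].$$
Now apply (b). ∎

### 5.2 Equidistant and alternating meshes

The measure $df$ is called a *Rajchman measure* if $\int e^{i\pi mx}\,df(x)\to0$ as the integer $m$ tends to infinity. This holds for absolutely continuous $f$, and also for some singular measures (Lyons 1995). It fails if $f$ has a jump. It also fails for the Hölder continuous density proportional to one plus the Cantor function.

**Proposition 5.1.** *There is $\delta_0=\delta_0(f,n)>0$ such that the following holds for $\delta<\delta_0$ on the equidistant meshes with $m$ cells.*

*(a) If $df$ is a Rajchman measure, then the maximum of $\|\beta-\beta^*\|_\infty$ over all rest points tends to zero as $m\to\infty$.*

*(b) Otherwise, there are $c>0$ and infinitely many $m$ for which every rest point satisfies $\|\beta-\beta^*\|_{L^1}\ge c$ and $L(\beta)\ge c$.*

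The proof uses three lemmas. On an equidistant mesh, $K(x)=k(mx)$, where $k(t)=t(1-t)$ on $[0,1]$ and $k(t+1)=-k(t)$. Call a bounded sequence of functions $v_m$ *null* if $\int v_m\psi\,df\to0$ for all $\psi\in L^1(|df|)$.

**Lemma 5.3.** *The sequence $k(mx)$ is null if and only if $df$ is a Rajchman measure. In this case, $f$ is continuous.*

*Proof.* We use the expansion $k(t)=8\pi^{-3}\sum_{l\text{ odd}}l^{-3}\sin(l\pi t)$.

If $df$ is a Rajchman measure, then $e^{i\pi mx}$ is null, because trigonometric polynomials are dense in $L^1(|df|)$. Testing with the indicator of a point excludes atoms. Moreover, $\sin(\pi mx)$ is null, and hence so is $k(mx)$.

Conversely, let $k(mx)$ be null and put $\Lambda=\limsup_m|\int\psi\sin(\pi mx)\,df|$. The expansion gives $\Lambda\le\Lambda\sum_{l\ge3}l^{-3}$, so $\Lambda=0$. Thus $\sin(\pi mx)$ is null, and so is
$$2\cos(\pi mx)\sin(\pi x)=\sin(\pi(m+1)x)-\sin(\pi(m-1)x).$$
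Since $\sin(\pi x)>0$ on $(0,1)$, the sequence $\cos(\pi mx)$ is null too. ∎

**Lemma 5.4.** *Let $f$ be continuous and $\delta$ sufficiently small. For each $b>0$, all rest points on sufficiently fine equidistant meshes satisfy $r>\frac54\delta q$ on $[b,1]$.*

*Proof.* The function $q(x)/x$ extends to a positive continuous function on $[0,1]$. We can therefore take $\delta\le\frac1{10}$ so small that, for all $\xi\in(0,1]$ and $\rho=\delta q(\xi)$, we have $\rho\le\xi/8$ and $q\ge0.9\,q(\xi)$ within distance $4\rho$ of $\xi$.

Let $\psi_j$ be the hat function of the node $x_j$. If $I_j$ is free, then
$$\int\psi_j\varphi\ge0,\tag{6}$$
because this integral equals $-\bar\Psi_{j+1}$ for $j<m$ and $\lambda$ for $j=m$.

Suppose that $r(\xi)\le\frac54\rho$ for some $\xi\ge b$. Consider a point $x\in[\xi-3\rho,\xi]$ in the closure of $I_j$ with $r(x)\le\frac54\rho$. If $s_j>\frac12$, then
$$ru\le\tfrac14q(\xi)+2h\ \text{ on }I_j,\qquad ru\le\tfrac54q(\xi)+2h/\delta\ \text{ on }I_{j+1}\ (\text{if }j<m).$$
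So $ru-q$ is at most $-0.65\,q(\xi)+O(h)$ on $I_j$ and at most $0.35\,q(\xi)+O(h)$ on $I_{j+1}$. Since $A$ is positive and uniformly continuous on $[b/2,1]$, this contradicts (6) for small $h$. Hence $s_j\le\frac12$. Moving left from $\xi$, we obtain $r'\ge\frac12$ on $[\xi-3\rho,\xi]$, and so $r(\xi-3\rho)\le-\rho/4$.

The smallest minimizer of $r$ on $[0,\xi]$ is therefore an interior node $x_j$ with $s_j>1$ and $r(x_j)\le-\rho/4$. On $I_{j+1}$ we have $r<0$. On $I_j$, either $r\le0$ throughout, or $s_j\ge\rho/(4h)$ and thus $ru\le4hx/\rho<q$. So $\varphi<0$ on both cells, which contradicts (6). ∎

**Lemma 5.5.** *Consider rest points on meshes with $h\to0$ and $h_j\ge h/2$, and suppose that they converge to $\beta^*$ in $L^1$.*

*(a) For each $\xi\in(0,1)$, the value of $y$ at the first node to the right of $\xi$ tends to zero.*

*(b) If $f$ is continuous, then $\int_JK\,d\nu_{\beta^*}\to0$ for every compact interval $J\subset(0,1)$.*

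*Proof.* Fix a compact interval $J\subset(0,1)$ of positive length. By monotonicity, $\beta\to\beta^*$ uniformly on $J$. Since $s^*>\delta$, every fixed interval eventually contains a free cell, and hence a zero of $\Psi$. The functions $\Psi$ are uniformly Lipschitz, so $\Psi\to0$ uniformly. It follows that $\varphi\rightharpoonup0$ and $u\rightharpoonup1/s^*$ weakly-* in $L^\infty(J)$. Therefore
$$\int_J\frac{(\beta'-s^*)^2}{\beta'}=\int_J\beta'-2\int_Js^*+\int_J(s^*)^2u\longrightarrow0 .$$
So $\beta'\to s^*$ in measure on $J$. In particular, $\varphi\to0$ in $L^1(J)$, and the flat cells cover a vanishing part of $J$. By Lemma 5.2(b), $J$ contains a node with $y_j=o(1)$.

On flat cells in a compact subset of $(0,1)$ we have
$$\varphi\ge B(\delta_*/\delta-1)-o(1)\ge c.\tag{7}$$
Start at a node with $y_j=o(1)$ and move left. By Lemma 5.2(a,b), the cells are free as long as $|y|<c/4$, and each changes $y$ by at most $C\mu_j$. Starting in $(\xi,\xi+\varepsilon)$ and letting $\varepsilon\to0$ proves (a).

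If $f$ is continuous, short intervals have uniformly small $\mu$-measure. The same argument, applied to finitely many short intervals, then gives $y\to0$ uniformly on $J$. Summing Lemma 5.2(c) over the cells in $J$ and using $r\to r^*$ proves (b). ∎

*Proof of Proposition 5.1.* (a) The density is continuous by Lemma 5.3. Take any sequence of rest points and fix $b>0$. Lemma 5.4 gives $r>\frac54\delta q$ on $[b,1]$, so $\lambda=0$ and $y_m=0$. We claim that
$$\varepsilon_m:=\max_j\mu_j+\sup_{x\ge b}\Big|\int_x^1K\,d\nu_\beta\Big|\longrightarrow0 .$$
The $dx$-term of $\nu_\beta$ has a coefficient of uniformly bounded variation on $[b,1]$, and $K$ has a primitive of size $O(h)$. The functions $x\mapsto\int_x^1KG\,df$ are equicontinuous, and they tend to zero pointwise by Lemma 5.3. This proves the claim.

If $I_{j+1},\dots,I_m$ are free and lie in $[b,1]$, Lemma 5.2(c) gives
$$|y_j|\le\varepsilon_m+C\sum_{i>j}\mu_i(|y_i|+\varepsilon_m).$$
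By Gronwall's inequality, $|y_j|=O(\varepsilon_m)$. A flat cell in $[b,1]$ has $\varphi\ge B/4$. So if $I_j\subset[b,1]$, it is free by Lemma 5.2(a). By induction, all cells in $[b,1]$ are free, and $y$ and $\varphi$ tend to zero uniformly on them.

Hence $\beta'-r/q\to0$ uniformly on $[2b,1]$, and (1) gives $G|\beta-\beta^*|\le G(2b)+o(1)$ there. Since $b$ is arbitrary, $\beta\to\beta^*$ pointwise on $[0,1]$. The functions are monotone and the limit is continuous, so the convergence is uniform.

(b) By Lemma 5.1, it suffices to prove the $L^1$ bound. If it fails, we can choose a rest point for every $m$ so that the whole sequence converges to $\beta^*$ in $L^1$.

Suppose first that $f$ is continuous. In Lemma 5.5(b), the $dx$-term tends to zero. So $\int_Jk(mx)G\,df\to0$ for all $J$. The functions $G\mathbf 1_J$ span a dense subspace of $L^1(|df|)$, so $k(mx)$ is null. This contradicts Lemma 5.3.

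Now let $f$ jump at $\xi$, and denote one-sided limits at $\xi$ by subscripts $\pm$. The numbers $m\xi$ and $(m+1)\xi$ cannot both be close to integers. So along a subsequence, the fractional part of $m\xi$ tends to some $t\in(0,1)$. Let $I_j$ contain $\xi$. Then $y_j\to0$ by Lemma 5.5(a), and $I_j$ is free by (7).

Along a further subsequence, $ru$ tends to a constant $w$ on $I_j$. Put $\varphi_\pm=A_\pm(w-q_\pm)$. Equation (4) yields
$$t^2\varphi_-+(1-t^2)\varphi_+=0,\qquad|y_{j-1}|\to Y:=|t\varphi_-+(1-t)\varphi_+|=\frac{t\,|\varphi_-|}{1+t}.\tag{8}$$
Since $q_-\ne q_+$, the number $w$ lies strictly between them. Thus $0<Y\le M/2$, where $M=A_-|q_+-q_-|$ does not depend on $\delta$ or $t$.

Choose $\delta_0$ with $B_-(\delta_*/\delta_0-1)>5M$. By (7) and Lemma 5.2(a), a cell slightly to the left of $\xi$ is then free whenever $|y|\le M$ at its right end. Take $\varepsilon$ so small that also $C\mu((\xi-\varepsilon,\xi))\le Y/4$. By induction, all cells in $(\xi-\varepsilon,\xi)$ are free, and $Y/2\le|y|\le M$ at their nodes. This contradicts Lemma 5.5(a) at the point $\xi-\varepsilon/2$. ∎

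The oscillation can also be caused by the mesh instead of the prior.

**Proposition 5.2.** *Let $f$ be absolutely continuous and not constant, and let $\delta<\delta_*$. Consider meshes with cell lengths $h,h/2,h,h/2,\dots$ There is $c>0$ such that, for all sufficiently small $h$, every rest point satisfies $\|\beta-\beta^*\|_{L^1}\ge c$ and $L(\beta)\ge c$.*

*Proof.* Otherwise, by Lemma 5.1, some sequence of rest points with $h\to0$ converges to $\beta^*$ in $L^1$. The integral of $K$ over two consecutive cells is $h/6-h/24=h/8$. So $K\rightharpoonup\frac1{12}$ weakly-* in $L^\infty$. The measure $\nu_{\beta^*}$ is absolutely continuous, so it vanishes by Lemma 5.5(b).

Differentiating $s^*=(n-1)r^*f/F$ shows that $\nu_{\beta^*}=B\,d\log s^*$. Thus $s^*$ is constant, and $q=r^*/s^*$ is proportional to $x$. This means that $F$ is a power of $x$. Since $f$ is bounded above and away from zero, the power is one, a contradiction. ∎

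### 5.3 The set of all limits

We now allow arbitrary meshes.

**Proposition 5.3.** *Let $f\in C^1([0,1])$, $\delta<\delta_0$ and $\delta(1+\|q'\|_\infty)<1$. For $\beta\in\mathcal B_\delta$, the following are equivalent.*

*(i) $\beta$ is a uniform limit of rest points on meshes whose width tends to zero.*

*(ii) $\beta$ is a uniform limit of strategies $\beta_i\in\mathcal B_\delta$ with $\operatorname{Gap}(\beta_i)\to0$.*

*(iii) $\delta q\le x-\beta\le q\beta'$ almost everywhere.*

The main step is a construction of exact rest points. It starts from $a\in(0,1)$ and a target $\gamma$ that equals $\beta^*$ on $[0,a]$, is $C^1$ on $[a,1]$, and satisfies
$$\delta q<x-\gamma<q\gamma'\ \text{ on }[a,1],\qquad D:=A(1)\Big(\frac{q(1)}{1-\gamma(1)}-1-q'(1)\Big)\ne0.\tag{9}$$
Define a continuous function $S$ on $[a,1]$ by
$$\gamma'=\delta+S\Big(1-\frac{\delta q}{x-\gamma}\Big).\tag{10}$$
Then $S>(x-\gamma)/q>\delta$.

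**Lemma 5.6.** *Let $f\in C^1([0,1])$, let $a$ be rational, and let $\gamma$ be as above. Assume that $\delta<\delta_0$ or that $F$ is uniform. Then $\gamma$ is a uniform limit of rest points on meshes whose width tends to zero.*

*Proof.* We build $\beta$, the mesh and a primitive $\Psi$ of $-\varphi$ from left to right, keeping (3) on each cell. If we end with $\Psi(1)=0$ and $\beta(1)<1$, the result is a rest point. There are two small parameters: $H$ is chosen first, and then $h\ll H^2$. In this proof, $h$ is the width of the initial part of the mesh.

*The initial part.* On $[0,a]$, copy a rest point and its function $\Psi$ from an equidistant mesh of width $h$ that has $a$ as a node. By the proof of Proposition 5.1(a), this part converges to $\beta^*$, and $\Psi(a)=o(h)$. For uniform $F$, simply take $\beta=\beta^*$ and $\Psi=0$.

In a fixed neighborhood of the graph of $\gamma$ over $[a,1]$, the quantities
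$$P=A(r/\delta-q),\qquad N=A(q-r/S)$$
are bounded above and away from zero. Append a flat cell of length $h$. The mean of $\Psi$ on it is negative, and $\Psi$ ends at $-Ph+o(h)$.

*The staircase.* Suppose that we are at $x$ with $\Psi(x)=-v$, where $v>0$ is small. Append a *steep* cell of slope $S(x)$, ending it when the mean of $\Psi$ on it is zero. Since $\Psi'=N+O(\text{length})$, this length is uniquely determined and depends continuously on the data. It equals $2v/N+O(v^2)$, and $\Psi$ ends at $v+O(v^2)$. Then append a flat cell on which the mean of $\Psi$ is $-v^2$. Its length is $2v/P+O(v^2)$, and $\Psi$ ends at $-v+O(v^2)$.

Repeat this pair of cells. Each pair changes $\log v$ by at most a constant times its length, so $v$ remains of order $h$. The average slope over a pair is
$$\frac{SP+\delta N}{P+N}+O(h)=\delta+S\Big(1-\frac{\delta q}r\Big)+O(h).$$
This is an Euler scheme for (10), whose right-hand side is continuous in $x$ and Lipschitz in the bid. So as $h\to0$, the staircase stays in the neighborhood and converges uniformly to $\gamma$. Stop at the first end of a steep cell beyond $1-H$. There, $\Psi=O(h)$.

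*The last cell.* Let $z<1$, with $(z,\beta(z))$ close to $(1,\gamma(1))$. On a last cell $(z,1)$ we have $ru=(x-\beta(z))u-(x-z)$. The equation $\int_z^1(x-z)\varphi=0$ is therefore linear in $u$. Its solution is close to $q(1)/(1-\gamma(1))\in(0,1/\delta)$. With this slope,
$$\varphi'=A'(ru-q)+A(u-1-q')=D+o(1),$$
and (4) and (5) give
$$Z:=\int_z^1\varphi=-\tfrac16\big(D+o(1)\big)(1-z)^2 .$$
If we reach $z$ with $\Psi(z)=Z$, then $\Psi(1)=0$ and the last cell satisfies (3).

To achieve this, append to the staircase a flat cell of length $\ell\in[Ch,H^{3/2}]$. For large $C$, the mean of $\Psi$ on it is negative. If $D<0$, append one more steep cell. Let $z$ be the point reached. In both cases, $\Psi(z)$ has the sign of $Z$ and is of order $\ell$, while $|Z|$ is of order $H^2$. Thus $|\Psi(z)|<|Z|$ for $\ell=Ch$, and $|\Psi(z)|>|Z|$ for $\ell=H^{3/2}$. By continuity, some $\ell$ gives $\Psi(z)=Z$.

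The resulting mesh has width at most $H$. As $H\to0$, we have $\beta\to\gamma$ uniformly, and in particular $\beta(1)<1$. ∎

*Proof of Proposition 5.3.* (i)⇒(ii). Any $\gamma\in\mathcal B_\delta$ is monotone, so its nodal interpolant in $\mathcal B_\delta^h$ is within $h$ of it in $L^1$. Hence every rest point has gap at most $h\|\varphi\|_\infty\le Ch$.

(ii)⇒(iii). Along a subsequence, $1/\beta_i'\rightharpoonup\bar u$ weakly-* in $L^\infty$. For each rational $t>0$, integrate $1/\beta_i'\ge2t-t^2\beta_i'$ over intervals and pass to the limit. Optimizing over $t$ gives
$$1/\beta'\le\bar u\le1/\delta\quad\text{a.e.}\tag{11}$$
Let $\Phi(x)=\int_x^1A(r\bar u-q)$ and $\lambda=\max\Phi\ge0$. Since the gaps tend to zero, $\int\Phi(\gamma'-\beta')\le0$ for all $\gamma\in\mathcal B_\delta$. The supremum of $\int\Phi(\gamma'-\delta)$ is $\lambda(1-\delta)$, so
$$\int(\lambda-\Phi)(\beta'-\delta)+\lambda(1-\beta(1))\le0 .$$
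Both terms are nonnegative, so both vanish.

Suppose that $(a,b)$ is a component of $\{\Phi<\lambda\}\cap(0,1)$. On it, $\beta'=\delta$ and $\bar u=1/\delta$. Hence $\Phi'=-A(r-\delta q)/\delta$, and $r-\delta q$ is strictly increasing. If $\Phi(b)=\lambda$, this forces $r(b)\le\delta q(b)$. Otherwise $b=1$ and $\lambda>0$, so $r(b)=0$. In both cases, $r<\delta q$ on $[a,b)$. Thus $a>0$ and $\lambda=\Phi(a)<\Phi(b)$, which is impossible.

So $\Phi$ is constant and $r\bar u=q$. Now (11) gives (iii).

(iii)⇒(i). Let $w=\beta'-r/q$, so that $0\le w\le\beta'$. By (1), $\beta=\beta^*+Tw$, where $Tw=G^{-1}\int_0^xGw$. The operator $T$ is positive, and $\|Tw\|_\infty\le\|w\|_{L^1}$.

Replace $w$ by $(1-\varepsilon)w\mathbf 1_{[a,1]}$, with small $\varepsilon$ and small rational $a$. The new strategy is at most $(1-\varepsilon)\beta+\varepsilon\beta^*$, so it satisfies the first inequality in (9) strictly. Next, replace $w$ on $[a,1]$ by a positive continuous function that is close in $L^1$. This keeps the first inequality and gives the second. Finally, a slight rescaling of $w$ ensures $D\ne0$. Thus $\beta$ is a uniform limit of targets to which Lemma 5.6 applies. ∎

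**Remark 5.1.** The set described by (iii) is convex. Its smallest element is $\beta^*$. Its largest is $x-\delta q$, which leaves the bidders a total expected utility of at most $2\delta$. In contrast, the argument for (ii)⇒(iii), applied to a constant sequence, gives $\bar u=1/\beta'$ and hence $\beta=\beta^*$. So under these assumptions, Problem 1 has exactly one solution, even when boundary points are counted. The other limits arise only through approximation.

### 5.4 Stability

For the uniform prior, $\beta^*=s^*x$ with $s^*=(n-1)/n$ is a rest point on every mesh. The gradient flow can nevertheless converge to other points from open sets of initial strategies.

**Proposition 5.4.** *Let $F$ be uniform, $\delta<s^*$ and $s^*<\alpha<1-\delta/(n-1)$. For every $\varepsilon>0$, there is a mesh of width less than $\varepsilon$ on which the flow (2) has an asymptotically stable rest point $\beta$ with $\|\beta-\alpha x\|_\infty<\varepsilon$.*

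*Proof.* *The rest point.* Here $q=x/(n-1)$ and $A=(n-1)x^{n-2}$. Choose the constant $S$ for which $\alpha x$ solves (10). Then $S>\alpha$. Fix a rational $a\in(0,1)$ with $a<\varepsilon/2$, and let $\gamma$ solve (10) on $[a,1]$ with $\gamma(a)=s^*a$. Then $\gamma<\alpha x$, and hence $\gamma'>\alpha$. So $\gamma\ge s^*x$ and $\alpha x-\gamma\le a$, and (9) holds with $D>0$.

Take the rest point built in Lemma 5.6, with parameters $H,h$ and last cell $(z,1)$. Since $D>0$, all other free cells have length $O(h)$. We have $\beta(1)<1$, and $\bar\Psi_j<0$ on every flat cell. From nearby starting points, the slopes of the flat cells therefore reach $\delta$ in a time proportional to the initial distance, and they stay there. It remains to show that the linearized flow of the free slopes is asymptotically stable.

Let $\sigma_j$, for $j<m$, and $\tau$ be the variations of the free slopes, where $\tau$ belongs to the last cell. Let $d$ be the resulting variation of $\beta$, and put $p=d(z)$. The variation of $\varphi$ is
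$$\chi=-Aud-Aru^2d',$$
and the linearized flow is $\dot\sigma_j=\int e_j\chi$, $\ \dot\tau=\int e_m\chi$. The constants below do not depend on $H$ or $h$.

*The cells in $[0,z]$.* Put $\omega=1/s^*$ on $[0,a]$ and $\omega=1/S$ on $(a,z]$. Since $d'=0$ on flat cells, $u^2d'=\omega^2d'$ on $[0,z]$. Integration by parts gives
$$\int_0^z\chi d=-\int_0^z\Big(Au-\frac{(Ar)'\omega^2}2\Big)d^2-\frac{(Ar)(a)}2\Big(\frac1{(s^*)^2}-\frac1{S^2}\Big)d(a)^2-\frac{(Ar)(z)}{2S^2}\,p^2 .$$
We have $(Ar)'=A\big(1-\beta'+(n-2)r/x\big)$, and $r/x\le1/n+o(1)$ as $H\to0$. On free cells, $(Ar)'\le(s^*+o(1))A$ and $u=\omega\le1/s^*$. On flat cells, $(Ar)'\le(2s^*+o(1))A$ and $u=1/\delta>1/s^*$. In both cases, the bracket under the integral is at least $cA$. Therefore
$$\int_0^z\chi d\le-cW,\qquad W:=\int_0^zAd^2+d(a)^2+p^2.$$

*The last cell.* There, $\chi=-Au\big(p+\tau(x-z+ru)\big)$. Let $\kappa$ be the mean of $x-z+ru$ with weight $(x-z)A$, so that $\kappa=q(1)+o(1)$. Put $\eta=p+\kappa\tau$. Then $\dot\tau=-M\eta$, where $M=u\int_z^1(x-z)A$ is of order $H^2$. Also $|\chi|\le C(|p|+|\eta|)$ on this cell.

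*The coupling.* We have $\dot p=\int E\chi$, where $E=\sum h_je_j$ and the sum runs over the free cells with $j<m$. Both $E$ and $E'$ are $O(h)$. Integrating the term with $\omega^2d'$ by parts and using $|(Ar)'|\le CA$, we get $|\dot p|\le Ch(\sqrt W+|\eta|)$.

Now let $V=\frac12\sum\sigma_j^2+\eta^2/(2\kappa M)$. Then
$$\dot V=\int_0^z\chi d+p\int_z^1\chi-\eta^2+\frac{\eta\dot p}{\kappa M}\le-cW-\eta^2+C\Big(H+\frac h{H^2}\Big)(W+\eta^2).$$
For small $H$ and $h\ll H^2$, the right-hand side is negative definite in $(\sigma,\tau)$. So $V$ is a strict Lyapunov function for the linearized flow. ∎

## 6 An Explicit Example

The error in Proposition 5.1(b) can be substantial. In the next example, it exceeds one tenth of the equilibrium bid $\beta^*(\frac12)=\frac14$.

**Proposition 6.1.** *Let $n=2$ and $\delta\le\frac1{10}$. Let $f=\frac12$ on $[0,\frac12)$ and $f=\frac32$ on $[\frac12,1]$. For all large odd $m$, every rest point on the equidistant mesh satisfies $\|\beta-\beta^*\|_\infty>\frac1{40}$.*

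*Proof.* Suppose that the bound fails along a sequence of odd $m$. On $[\frac12,1]$ we have $r^*=\frac1{24F}+\frac F3>0.23$ and $q\le\frac23$, so $r>0.2>\frac54\delta q$. The induction in the proof of Proposition 5.1(a) gives $y\to0$ at all nodes to the right of $\frac12$.

The middle cell is free by Lemma 5.2(a), and (8) applies with $t=\frac12$, $A_+=9A_-$, $q_-=\frac12$ and $q_+=\frac16$. It gives $w=\frac5{28}$. On $[0,\frac12)$, divide $\varphi$, $\Psi$ and $y$ by the constant $A$. Then $\varphi=ru-x$, and $\varphi'=u-2$ inside cells. At the last node before $\frac12$, we have $|y|\to\frac13(\frac12-\frac5{28})=\frac3{28}$.

Fix a small $b>0$. Let $a$ be the largest point of $[b,\frac12]$ with $r\le x/3$, or $a=b$ if there is none. All cells in $[a,\frac12]$ are free, by induction from the right. Indeed, if $I_{j+1}$ is free, then $\varphi\ge-x$ gives $\Psi_j\ge-hx_{j+1}/2$, and this bound also holds at the starting node. A flat $I_j$ would have $\varphi\ge7x/3$, and hence $\bar\Psi_j>0$ by (4).

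Put $\theta_j=2y_j/x_j$. The mean of $\varphi$ on $I_j$ is $(\Psi_{j-1}-\Psi_j)/h$, so
$$ru/x=1-(-1)^j\theta_j+O(h)\quad\text{on }I_j.\tag{12}$$
Lemma 5.2(b) gives $y_j-y_{j-1}=(-1)^{j-1}h(u-2)/6$. Inserting (12), we obtain
$$\theta_{j-1}=\Big(1+\frac h{x_j}-\frac h{3r(x_j)}\Big)\theta_j+(-1)^j\frac h3\Big(\frac1{r(x_j)}-\frac2{x_j}\Big)+O(h^2).$$
The first factor lies in $[1,1+h/b]$. The coefficients of the alternating terms have bounded variation, so these terms contribute $O(h)$ in total after summation by parts. Hence $\theta$ has constant sign, and $|\theta_j|\ge\frac37-o(1)$ on $[a,\frac12]$. Also $|\theta_j|\le1+O(h)$, because $ru>0$.

By (12), the mean of $\min\{x\beta'/r,\,2\}$ over two consecutive cells is therefore at least $p-o(1)$, where $p=\big(1-\frac9{49}\big)^{-1}=\frac{49}{40}$. The weight $x^{p-1}r$ is positive and has bounded variation, so
$$\Big[x^p\Big(\beta-\frac{49}{89}x\Big)\Big]_a^{1/2}=\int_a^{1/2}x^{p-1}r\Big(\frac{x\beta'}r-p\Big)dx\ge-o(1).$$
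At $a$, either $\beta(a)\ge\frac23a$ or $a=b$. Letting $b\to0$ gives $\liminf\beta(\frac12)\ge\frac{49}{178}>\frac14+\frac1{40}$, a contradiction. ∎

## 7 Conclusions

In the second-price auction, the Minty inequality makes the ex-post guarantee robust. In the first-price auction, uniqueness of the VI solution does not have the same effect. Convergence of the algorithm, a fine mesh and a vanishing VI residual together do not certify an approximate equilibrium, so the utility loss should be checked directly. For positive densities of bounded variation and small $\delta$, equidistant meshes restore the guarantee in the limit exactly when $df$ is a Rajchman measure.

Propositions 5.1, 5.2 and 6.1 concern all rest points, and hence every run that converges to one. They do not say whether the dynamics converge. The attractors of Proposition 5.4 are local and use specially constructed meshes. We leave open whether the flow converges globally on every equidistant mesh for the uniform prior.
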